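\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\eqn}[1]{(\ref{#1})}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Entropy Power Inequality for the Product of\\ Positive Free Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An entropy power and a Fisher information are given explicitly for positive free random variables whose logarithm has finite variance. The entropy power and the reciprocal Fisher information are proved to be superadditive under free multiplication. When both summands are nonzero, equality holds if and only if both factors are free log-normal, that is, constant multiples of the central limit for free products. For identically distributed factors, the entropy power per factor is nondecreasing in the number of factors, which may be any real number $t\geq1$. The entropy power also gives a sharp lower bound on the spread of the Lyapunov exponents.
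\end{abstract}

\section{Introduction}

The normal distribution is the equality case of the basic inequalities of information theory. The entropy power of a sum of independent random variables is at least the sum of their entropy powers, and the same holds for the reciprocal Fisher information \cite{dct}. For identically distributed terms, the entropy power per term is nondecreasing in the number of terms \cite{abbn}.

For sums of free random variables, the semicircle distribution plays this role. The free Stam inequality is due to Voiculescu \cite{v93,v98}, and the free entropy power inequality to Szarek and Voiculescu \cite{sv}. Monotonicity was proved by Shlyakhtenko \cite{s07}, with the equality case in \cite{ss}. Shlyakhtenko and Tao extended it to a real number of terms \cite{st}. Versions for the finite free additive convolution were obtained in \cite{gss}.

For positive commuting variables, the logarithm carries the classical inequalities over to products. For positive free variables it does not, since $\log(X_1\boxtimes X_2)$ and $\log X_1\boxplus\log X_2$ generally have different distributions. The central limit $Y_t$ for free products has $S$-transform $e^{-t(z+1/2)}$ \cite{bv92,bw}, and rates of convergence are given in \cite{bgt}. Ho \cite{ho} proved that, in distribution,
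\begin{equation}
\log Y_t=\sqrt t\,G+\tfrac12 tF,
\label{ho}
\end{equation}
where $G$ is semicircular with unit variance, $F$ is uniform on $[-1,1]$, and $G$ and $F$ are free. Because of the uniform term, Voiculescu's entropy power of $\log Y_t$ grows like $t^2$. It is therefore not additive along the semigroup $Y_s\boxtimes Y_t=Y_{s+t}$.

This paper finds an entropy power that is additive along this semigroup, and proves that it is superadditive for arbitrary factors with finite logarithmic variance. The Stam inequality, the equality cases and the monotonicity theorems are proved as well. We know of no earlier entropy power or Stam inequality for $\boxtimes$ that has the central limit as its equality case.

The method is suggested by \eqn{ho}. For matrices, the uniform term is the shift that a Gaussian matrix acquires when its density is multiplied by $e^{\Tr\rho A}$, where $\rho$ has equally spaced eigenvalues. Klyachko \cite{kl} related sums of Hermitian matrices to products of complex matrices through spherical functions. This relation explains the drift of Brownian motion on $GL(N,\mathbb C)$ \cite{jo}, and Auer and Voit \cite{av} used it to derive \eqn{ho}. Here the same weight is applied to a matrix with arbitrary spectrum, and the Shannon entropy of the result is computed. Deducing a free inequality from a Euclidean one on matrices follows \cite{sv}. The equality cases do not pass through the large matrix limit, and they are found by a separate commutator argument.

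Sect.~\ref{sec:main} states the results. Sect.~\ref{sec:model} constructs the matrix models, and Sect.~\ref{sec:ent} evaluates their entropy and Fisher information. The theorems are proved in Sects.~\ref{sec:two} and \ref{sec:many}, and the corollaries in Sect.~\ref{sec:prop}. Sect.~\ref{sec:con} concludes.

\section{Main Results}
\label{sec:main}

A positive free random variable $X$, possibly unbounded, is called \emph{admissible} if it has no atom at zero and $\log X$ has a finite second moment. The distribution of $\log X$ is denoted by $\mu_X$. We write $X_1\boxtimes X_2$ for $X_1^{1/2}X_2X_1^{1/2}$ with $X_1$ and $X_2$ free. This product is admissible when the factors are (Lemma~\ref{lem:model}). A variable is \emph{free log-normal} with parameter $t>0$ if it is distributed as $cY_t$ for some $c>0$.

Define the even kernel
\begin{equation}
K(x)=\log\left(2x\sinh\frac x2\right)-\frac x2\coth\frac x2+\frac32,
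\qquad K(0)=-\infty,
\label{K}
\end{equation}
and the \emph{multiplicative entropy power}
\begin{equation}
\cN(X)=\exp\iint K(x-y)\,d\mu_X(x)\,d\mu_X(y)\in[0,\infty).
\label{N}
\end{equation}
The first term of \eqn{K} is the interaction in the equilibrium problem of Claeys and Wang \cite{cw}. If $\mu_X$ has a density $p\in L^3$, the \emph{multiplicative Fisher information} is
\begin{equation}
\Phi(X)=\frac{4\pi^2}{3}\int p^3\,dx+\frac1{12}-\int\kappa_X^2\,d\mu_X,
\label{Phi}
\end{equation}
where
\[
\kappa_X(x)=\int\left(\frac12\coth\frac{x-y}2-\frac1{x-y}\right)d\mu_X(y).
\]
Otherwise $\Phi(X)=\infty$. Neither $\cN$ nor $\Phi$ changes when $X$ is multiplied by a positive constant.

\begin{theorem}
\label{the1}
Let $X_1$ and $X_2$ be free and admissible.
\begin{enumerate}[(a)]
\item The entropy power satisfies
\begin{equation}
\cN(X_1\boxtimes X_2)\geq\cN(X_1)+\cN(X_2).
\label{epi}
\end{equation}
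\item The Fisher information satisfies
\begin{equation}
\frac1{\Phi(X_1\boxtimes X_2)}\geq\frac1{\Phi(X_1)}+\frac1{\Phi(X_2)}.
\label{stam}
\end{equation}
\item In either inequality, suppose that both terms on the right are positive. Then equality holds if and only if $X_1$ and $X_2$ are both free log-normal.
\end{enumerate}
\end{theorem}

The next theorem relates these quantities to the $S$-transform. For $u\neq v$ in $(0,1)$, put
\[
\lambda_X(u)=-\log S_X(-u),\qquad
D_X(u,v)=\frac{\lambda_X(u)-\lambda_X(v)}{v-u}.
\]
The function $\lambda_X$ is continuous and nonincreasing, determines the distribution of $X$, and is additive under $\boxtimes$. Its values are the Lyapunov exponents: the distribution of $n^{-1}\log X^{\boxtimes n}$ tends to that of $\lambda_X(u)$ with $u$ uniform \cite{kargin,hm}.

\begin{theorem}
\label{the2}
For admissible $X$,
\begin{equation}
\frac1{\Phi(X)}\leq\cN(X)\leq\exp\int_0^1\!\!\int_0^1\log D_X\,du\,dv
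\leq\int_0^1\!\!\int_0^1D_X\,du\,dv\leq\Var(\log X).
\label{chain}
\end{equation}
If $X$ is free log-normal with parameter $t$, the first four quantities equal $t$. If any two of these four are equal and positive, then $X$ is free log-normal.
\end{theorem}

The fourth quantity is additive under $\boxtimes$ and serves as the variance. In another form it appears in \cite{hm}. When it is fixed, the central limit is the only maximizer of $\cN$, up to a constant factor. The second inequality can be written as
\[
\int_0^1\!\!\int_0^1\log|\lambda_X(u)-\lambda_X(v)|\,du\,dv\geq\log\cN(X)-\frac32 .
\]
Thus the entropy of a single factor bounds the spread of the Lyapunov exponents from below.

For real $t\geq1$, let $X^{\boxtimes t}$ be the variable with $S$-transform $S_X^t$, which exists by \cite{bb}.

\begin{theorem}
\label{the3}
Let $X,X_1,\dots,X_n$ be admissible, with $X_1,\dots,X_n$ free.
\begin{enumerate}[(a)]
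\item Give each nonempty $s\subset\{1,\dots,n\}$ a weight $w_s\geq0$, with $\sum_{s\ni i}w_s=1$ for every $i$. If $X_s$ is the free product of the $X_i$ with $i\in s$, then
\[
\cN(X_1\boxtimes\cdots\boxtimes X_n)\geq\sum_sw_s\,\cN(X_s).
\]
\item Each $X^{\boxtimes t}$ is admissible, and $\cN(X^{\boxtimes t})/t$ is nondecreasing on $[1,\infty)$.
\item The function $\cN(X\boxtimes Y_t)$ is concave for $t>0$.
\end{enumerate}
\end{theorem}

The first corollary applies these results to the central limit theorem. The second shows that the central limit determines the kernel.

\begin{corollary}
\label{cor1}
Let $\log X$ have mean zero and variance $\xi^2\in(0,\infty)$, and put $Z_n=(X^{1/\sqrt n})^{\boxtimes n}$. Then
\[
\cN(X)\leq\cN(Z_n)\leq\xi^2=\cN(Y_{\xi^2})
\]
for every $n$. If $\Phi(X)<\infty$, then $\cN(Z_n)\to\xi^2$.
\end{corollary}

\begin{corollary}
\label{cor2}
Replace $K$ in \eqn{N} by $K+f$, where $f$ is even and real analytic on $\mathbb R$. If \eqn{epi} remains an equality for all free log-normal factors, then $f$ is constant.
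\end{corollary}

\section{Matrix Models for the Product}
\label{sec:model}

The Hermitian $N\times N$ matrices form a Euclidean space with inner product $\Tr AB$. Write $\tr=N^{-1}\Tr$. Eigenvalues are listed in decreasing order, and vectors are identified with diagonal matrices. Let $U$ be a Haar unitary, and put
\[
\Delta(a)=\prod_{i<j}(a_i-a_j),\qquad\rho_j=\frac{N+1}2-j.
\]
The Harish-Chandra--Itzykson--Zuber formula gives
\[
I(a,z):=\E\,e^{\Tr zUaU^*}=\frac{\Delta(\rho)\det(e^{a_iz_j})}{\Delta(a)\Delta(z)},
\]
and in particular
\begin{equation}
J(a):=I(a,\rho)=\prod_{i<j}\frac{\sinh((a_i-a_j)/2)}{(a_i-a_j)/2}.
\label{J}
\end{equation}

The ratio $I(a,z)/J(a)$ is a spherical function of $GL(N,\mathbb C)$. Two of its classical properties are needed \cite[Ch.~IV]{helgason}, \cite[\S2]{ahn}. If $d_k$ is the $k$th leading principal minor of $Ue^aU^*$ and $d_0=1$, the Gelfand--Naimark formula is
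\begin{equation}
\E\prod_{k=1}^N\left(\frac{d_k}{d_{k-1}}\right)^{z_k}=\frac{I(a,\rho+z)}{J(a)}.
\label{GN}
\end{equation}
If $e^c$ is the spectrum of $e^{a/2}Ue^bU^*e^{a/2}$, the product formula is
\begin{equation}
\E\,\frac{I(c,z)}{J(c)}=\frac{I(a,z)}{J(a)}\,\frac{I(b,z)}{J(b)}.
\label{prod}
\end{equation}

Let $Q_a$ be the probability measure with density $e^{\Tr\rho A}/J(a)$ relative to the distribution of $A=UaU^*$. A random Hermitian matrix is \emph{tilted} if its conditional distribution given its spectrum $a$ is $Q_a$. Equivalently, its distribution is $e^{\Tr\rho A}$ times a unitarily invariant measure. Such a distribution is invariant under conjugation by diagonal unitaries.

The first lemma is a form of Klyachko's correspondence \cite{kl}.

\begin{lemma}
\label{lem:kl}
If $A\sim Q_a$ and $B\sim Q_b$ are independent, then $A+B$ is tilted, and its spectrum is distributed as the vector $c$ in \eqn{prod}.
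\end{lemma}

\begin{proof}
Let $H$ be Hermitian and let $z$ be the spectrum of $\rho+H$. Then $\E e^{\Tr HA}=I(a,z)/J(a)$. By \eqn{prod}, $A+B$ has the same Laplace transform as the mixture $\E Q_c$.
\end{proof}

A \emph{model} of an admissible $X$ is a sequence of tilted matrices $A=A_N$ whose empirical eigenvalue distributions $\hat\mu_A$ satisfy
\[
\E\,W_2(\hat\mu_A,\mu_X)^2\to0,
\]
where $W_p$ is the Wasserstein distance. Equivalently, $\hat\mu_A\to\mu_X$ weakly in probability and
\begin{equation}
\lim_{R\to\infty}\limsup_{N\to\infty}\E\tr(|A|-R)_+^2=0.
\label{UI}
\end{equation}

Let $G_N$ have density proportional to $\exp(-N\Tr A^2/2)$, and put
\[
\Gamma_t=\sqrt t\,G_N+t\rho/N.
\]
This matrix is tilted. By asymptotic freeness and \eqn{ho}, it is a model of $Y_t$. Every copy of $\Gamma_t$ below is independent of the other matrices.

\begin{lemma}
\label{lem:model}
Every admissible variable has a model. If $A$ and $B$ are independent models of $X_1$ and $X_2$, then $X_1\boxtimes X_2$ is admissible and $A+B$ is a model of it.
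\end{lemma}

\begin{proof}
For existence, take the spectrum to be a sorted independent sample from $\mu_X$.

For the sum, condition on the two spectra and apply Lemma~\ref{lem:kl}. If the spectra are uniformly bounded, weak convergence follows from Voiculescu's asymptotic freeness theorem \cite[\S5.4]{agz}. In general, truncate $a$ and $b$ at $\pm R$. This changes $e^{b/2}U^*e^{a/2}$ by a matrix whose rank is at most the number of truncated entries. The distribution of its singular values therefore changes by at most that number divided by $N$, in Kolmogorov distance. Since $\boxtimes$ is continuous in this distance \cite{bv93}, weak convergence in probability follows as $R\to\infty$.

For convex $f$ we have $\tr f(A+B)\leq\frac12\tr f(2A)+\frac12\tr f(2B)$. This gives \eqn{UI} for $A+B$, and Fatou's lemma gives admissibility.
\end{proof}

The $S$-transform can be read from the entries of a model. Part (a) below rests on the relation between principal minors and Lyapunov exponents used in \cite{kargin}.

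\begin{lemma}
\label{lem:diag}
Let $X$ be admissible.
\begin{enumerate}[(a)]
\item Let $A\sim Q_a$, where the deterministic spectra $a$ have empirical distributions tending to $\mu_X$ in $W_1$. For $0<u<v<1$ and $\epsilon>0$, there is $c>0$ such that, for large $N$,
\[
\Pr\Biggl(\Biggl|\frac1N\sum_{uN<j\leq vN}A_{jj}-\int_u^v\lambda_X\Biggr|>\epsilon\Biggr)\leq e^{-cN^2}.
\]
\item For every model of $X$, the difference $N\E|A_{jk}|^2-D_X(j/N,k/N)$ tends to zero. The convergence is uniform for $(j/N,k/N)$ in compact subsets of $\{(u,v)\in(0,1)^2:u\neq v\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqn{GN}, the vectors $(\sum_{j\leq k}A_{jj})_k$ and $(\log d_k)_k$ have the same distribution. By the Cauchy--Binet formula, $0\leq\partial\log d_k/\partial a_i\leq1$. Truncation at $\pm R$ therefore changes $\log d_k$ by at most $\sum_i(|a_i|-R)_+$.

The function $\lambda$ of the truncated distribution tends to $\lambda_X$ locally uniformly as $R\to\infty$. Indeed, it is obtained by inverting the strictly monotone function $z\mapsto\int ze^x(1-ze^x)^{-1}d\mu(x)$ on $z<0$, and these functions converge pointwise. We may thus assume $|a_i|\leq R$.

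By asymptotic freeness, the spectrum of the leading block of size $\lfloor uN\rfloor$ of $Ue^aU^*$ converges to a free compression of $X$, which has $S$-transform $S_X(uz)$. The mean logarithm of a variable with $S$-transform $S$ is $-\int_0^1\log S(-s)\,ds$ \cite{hm}. Hence
\[
N^{-1}\E\log d_{\lfloor uN\rfloor}\to\int_0^u\lambda_X.
\]
As a function of $U$, $\log d_k$ has Lipschitz constant at most $C_R\sqrt N$ in the Hilbert--Schmidt norm. Concentration of Haar measure \cite[\S4.4]{agz} gives the claim.

(b) Put $m_j=\E A_{jj}$. Differentiating the invariance of Haar measure gives
\[
\E[T,A]_{kj}+\E\bigl(A_{kj}\Tr\rho[T,A]\bigr)=0
\]
for skew-Hermitian $T$, and then for all $T$ by complex linearity. Taking $T$ to be the matrix unit in position $(k,j)$ gives
\begin{equation}
\E|A_{jk}|^2=\frac{m_j-m_k}{k-j},\qquad j\neq k.
\label{var}
\end{equation}
In particular, $m_j$ is nonincreasing. Apply (a) conditionally on the spectrum. The averages in (a) converge in probability and are bounded in $L^2$, so their means converge. By monotonicity, $m_{\lceil uN\rceil}\to\lambda_X(u)$ locally uniformly. Now use \eqn{var}.
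\end{proof}

\section{Entropy and Fisher Information of the Models}
\label{sec:ent}

Let a random Hermitian matrix $A$ have finite second moment, density $f$ and Shannon entropy $h(A)$. Define
\[
\cN_N(A)=\frac N{2\pi e}\,e^{2h(A)/N^2},\qquad
\zeta_A=-\frac1N\nabla\log f(A),\qquad
\Phi_N(A)=\E\tr\zeta_A^2.
\]
We set $\cN_N=0$ if there is no density, and $\Phi_N=\infty$ unless $\sqrt f\in H^1$. With this normalization, $\cN_N(\Gamma_t)=1/\Phi_N(\Gamma_t)=t$.

The following facts about independent random vectors with finite second moments are classical \cite{dct,cs}.
\begin{enumerate}[(E1)]
\item $\cN_N(A+B)\geq\cN_N(A)+\cN_N(B)$. More generally, for weights as in Theorem~\ref{the3}(a),
$\cN_N(\sum_iA_i)\geq\sum_sw_s\cN_N(\sum_{i\in s}A_i)$. This extension of \cite{abbn,mb} is proved for random vectors in \cite{mg}.
\item If $\Phi_N(A)<\infty$, then $\E\zeta_A=0$ and $\zeta_{A+B}=\E[\zeta_A\mid A+B]$. If also $\Phi_N(B)<\infty$ and $\alpha+\beta=1$, it follows that
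\begin{align}
\delta_N(A,B)&:=\E\tr(\alpha\zeta_A+\beta\zeta_B-\zeta_{A+B})^2\nonumber\\
&\phantom{:}=\alpha^2\Phi_N(A)+\beta^2\Phi_N(B)-\Phi_N(A+B).
\label{delta}
\end{align}
\item The function $t\mapsto\cN_N(A+\Gamma_t)$ is continuous and concave on $[0,\infty)$ \cite{costa}. For $t>0$, its logarithmic derivative is $\Phi_N(A+\Gamma_t)\leq1/t$.
\item $\cN_N(A)\geq1/\Phi_N(A)$.
\end{enumerate}

The kernel satisfies
\begin{equation}
xK'(x)=1+\frac{(x/2)^2}{\sinh^2(x/2)}\in(1,2),\qquad x\neq0.
\label{Kprime}
\end{equation}
It is therefore increasing in $|x|$, with a logarithmic singularity at zero and logarithmic growth at infinity.

\begin{lemma}
\label{lem:ent}
Let $X$ be admissible.
\begin{enumerate}[(a)]
\item Every model of $X$ satisfies $\limsup\cN_N(A)\leq\cN(X)$.
\item Some model of $X$ satisfies $\cN_N(A)\to\cN(X)$.
\item Every model of $X$ satisfies $\cN_N(A+\Gamma_t)\to\cN(X\boxtimes Y_t)$ for $t>0$.
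\end{enumerate}
\end{lemma}

\begin{proof}
In terms of ordered eigenvalues and Haar eigenvectors, Lebesgue measure is $c_N\Delta(a)^2\,da\,dU$, where $c_N=(2\pi)^{N(N-1)/2}/\prod_{k<N}k!$. A tilted matrix with a density therefore has
\begin{equation}
h(A)=h(a)+\log c_N+\E\bigl[\log\Delta(a)^2+\log J(a)-\Tr\rho A\bigr].
\label{hA}
\end{equation}
By \eqn{J},
\begin{equation}
\E[\Tr\rho A\mid a]=\frac d{d\theta}\log J(\theta a)\Big|_{\theta=1}
=\sum_{i<j}\left(\frac{a_i-a_j}2\coth\frac{a_i-a_j}2-1\right).
\label{mean}
\end{equation}
Stirling's formula gives $2N^{-2}\log c_N=\log(2\pi/N)+\frac32+o(1)$. Hence
\begin{equation}
\log\cN_N(A)=\frac2{N^2}\,h(a)+\frac2{N^2}\,\E\sum_{i<j}K(a_i-a_j)+o(1),
\label{logN}
\end{equation}
with an error that depends only on $N$.

(a) The Gaussian entropy bound gives $h(a)\leq CN$. For fixed $R$, the kernel $\max(K,-R)$ is continuous and has logarithmic growth. Its empirical double integral converges in probability and is bounded in $L^2$, so its mean converges. Letting $R\to\infty$ gives
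\begin{equation}
\limsup_N\frac2{N^2}\,\E\sum_{i<j}K(a_i-a_j)\leq\log\cN(X).
\label{usc}
\end{equation}
This proves (a). The proof of \eqn{usc} uses only weak convergence in probability and bounded second moments. It also shows that $\cN(X)$ is upper semicontinuous in $\mu_X$ for the distance $W_2$.

(b) Let $x$ be a sorted independent sample of size $N$ from $\mu_X$. Independently, let $y$ be a sorted independent sample from the uniform distribution on $[0,1/N]$. The spectrum $a=x+y$ defines a model, and
\[
h(a)\geq h(y)=-N\log N-\log N!.
\]
Since $|a_i-a_j|\geq|x_i-x_j|$, we have $\E\sum_{i<j}K(a_i-a_j)\geq\binom N2\log\cN(X)$. Now use \eqn{logN} and (a).

(c) Let $a$ now be the spectrum of $A'=A+\Gamma_t$. The function $\Psi(A')=\sum_i\rho_ia_i$ is convex, and its gradient has norm $|\rho|\leq N^{3/2}$. Where the spectrum is simple, its Laplacian is $2\sum_{i<j}(j-i)/(a_i-a_j)$. The distributional Laplacian of a convex function is a positive measure. Integration by parts and (E3) therefore give
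\begin{equation}
2\,\E\sum_{i<j}\frac{j-i}{a_i-a_j}\leq N\,\E\Tr(\zeta_{A'}\nabla\Psi)\leq\frac{N^3}{\sqrt t}.
\label{gap}
\end{equation}
Since $N^{-2}\sum_{i<j}((j-i)/N)^{-1/2}$ is bounded, H\"older's inequality shows that $N^{-2}\E\sum_{i<j}(a_i-a_j)^{-1/3}$ is bounded. The singularity of $K$ is thus uniformly integrable, and the second term of \eqn{logN} tends to $\log\cN(X\boxtimes Y_t)$.

It remains to bound $h(a)$ from below. Condition on $A$ and on the eigenvector matrix $V$ of $A'$. The conditional density of the ordered vector $a$ is proportional to $\Delta(a)^2e^{-N|a-b|^2/(2t)}$, where $b$ is the diagonal of $V^*(A+t\rho/N)V$. Its logarithmic derivative in $a_i$ is
\[
s_i=2\sum_{j\neq i}\frac1{a_i-a_j}-\frac Nt(a_i-b_i).
\]
By \eqn{gap} and $|a_i-b_i|\leq\sqrt t\,\|G_N\|$, we have $\E|s_i|\leq C_tN^3$. The conditional density of $a_i$, given also the other eigenvalues, vanishes at the ends of its interval. Its supremum is therefore at most the conditional mean of $|s_i|$. The chain rule and Jensen's inequality give
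\[
h(a)\geq\sum_ih\bigl(a_i\mid(a_j)_{j\neq i},A,V\bigr)\geq-N\log(C_tN^3).
\]
The first term of \eqn{logN} thus tends to zero.
\end{proof}

A tilted density has the form $e^{\Tr\rho A}q(A)$ with $q$ unitarily invariant. If its Fisher information is finite, then
\begin{equation}
\zeta_A=W_A-\rho/N,\qquad W_A:=-\frac1N\nabla\log q(A),\qquad[W_A,A]=0.
\label{W}
\end{equation}
The last identity holds because the gradient of $q$ is orthogonal to the unitary orbits.

\begin{lemma}
\label{lem:fisher}
Let $X$ be admissible. Then $\int\kappa_X^2\,d\mu_X\leq1/12$. Every model of $X$ satisfies $\liminf\Phi_N(A)\geq\Phi(X)$, and some model satisfies $\Phi_N(A)\to\Phi(X)$.
\end{lemma}

\begin{proof}
Regard $J$ as a function of a Hermitian matrix. Let $A^0$ be the unitarily invariant matrix with the same spectrum as $A$. If $A$ has density $e^{\Tr\rho A}q$, then $A^0$ has density $qJ$. Since $J$ is an average of exponentials $e^{\Tr U\rho U^*A}$,
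\[
|\nabla\log J|\leq|\rho|,\qquad
\operatorname{div}\nabla\log J=|\rho|^2-|\nabla\log J|^2.
\]
In particular, $\Phi_N(A)$ and $\Phi_N(A^0)$ are finite together. In that case, \eqn{W} and $\E\zeta_A=0$ give $N^3\Phi_N(A)=\E|\nabla\log q|^2-|\rho|^2$. The expectation depends only on the spectrum, so it can be computed for $A^0$. Writing $\log q=\log(qJ)-\log J$ and integrating the cross term by parts gives
\[
\Phi_N(A)=\Phi_N(A^0)+N^{-3}\bigl(|\rho|^2-\E|\nabla\log J|^2\bigr).
\]
For every model, the last term is nonnegative and tends to $1/12-\int\kappa_X^2\,d\mu_X$. This follows from \eqn{J}, because the kernel defining $\kappa_X$ is bounded and continuous. It remains to treat $\Phi_N(A^0)$. Write $\mu=\mu_X$.

\emph{Lower bound.} This is the usual argument for conjugate variables; compare \cite[Ch.~8]{ms}. Suppose that $L=\liminf\Phi_N(A^0)$ is finite. For smooth $g$ with $g$ and $g'$ bounded, integration by parts gives
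\[
\E\tr\bigl(\zeta_{A^0}\,g(A^0)\bigr)=\E\iint\frac{g(x)-g(y)}{x-y}\,d\hat\mu_A(x)\,d\hat\mu_A(y).
\]
By the Cauchy--Schwarz inequality and the Riesz representation theorem, the limit of the right side is $\int gw\,d\mu$ for a real function $w$ with $\int w^2d\mu\leq L$. Taking $g(x)=1/(z-x)$ shows that the Cauchy transform satisfies
\[
G_\mu(z)^2=\int\frac{w(x)}{z-x}\,d\mu(x).
\]
Write $G_\mu(x+i\epsilon)=r_\epsilon(x)-i\pi p_\epsilon(x)$, and let $P_\epsilon$ be the Poisson kernel. Taking imaginary parts gives $2r_\epsilon p_\epsilon=P_\epsilon*(w\mu)$, and hence $4r_\epsilon^2p_\epsilon\leq P_\epsilon*(w^2\mu)$. The imaginary part of $\int G_\mu(x+i\epsilon)^3dx=0$ then gives
\[
\frac{4\pi^2}3\int p_\epsilon^3=4\int r_\epsilon^2p_\epsilon\leq L.
\]
Letting $\epsilon\to0$ shows that $\mu$ has a density $p$ with $\frac{4\pi^2}3\int p^3\leq L$.

\emph{Attainment.} We may assume that $\mu$ has a density $p\in L^3$. Suppose that the ordered spectrum has density $\psi^2$, where $\psi$ belongs to $H_0^1$ of the region $a_1>\dots>a_N$. Since $\Delta(a)$ is harmonic,
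\[
N^3\Phi_N(A^0)=4\int|\nabla(\psi/\Delta)|^2\Delta^2\,da=4\int|\nabla\psi|^2\,da.
\]
This follows by integration by parts for smooth compactly supported $\psi$, and then by closure.

First let $p$ be a step function with mass $m_r$ on an interval of length $l_r$, for finitely many $r$. On the $r$th interval take the first $N_r$ normalized Dirichlet sine functions, extended by zero, where $\sum N_r=N$ and $N_r/N\to m_r$. Call all these functions $e_1,\dots,e_N$, and put $\psi(a)=\det(e_k(a_i))$. The spectrum is a determinantal process. Its mean density $N^{-1}\sum e_k^2$ tends weakly to $p$, and its bounded normalized linear statistics have variance $O(1/N)$. It therefore defines a model, and
\[
\Phi_N(A^0)=\frac4{N^3}\sum_r\sum_{k\leq N_r}\frac{\pi^2k^2}{l_r^2}\to\frac{4\pi^2}3\int p^3 .
\]
A general $p$ is a limit of step densities in both $L^3$ and $W_2$. A diagonal sequence completes the proof.
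\end{proof}

\section{Products of Two Free Random Variables}
\label{sec:two}

We prove the inequalities of Theorems~\ref{the1} and \ref{the2} first, and then the equality cases.

\begin{proof}[Proof of Theorem~\ref{the1}(a) and (b)]
Take independent models $A$ and $B$ from Lemma~\ref{lem:ent}(b). By Lemmas~\ref{lem:model} and \ref{lem:ent}(a) and by (E1),
\[
\cN(X_1\boxtimes X_2)\geq\limsup\cN_N(A+B)\geq\cN(X_1)+\cN(X_2).
\]

For (b), take the models that attain the limit in Lemma~\ref{lem:fisher}. If both Fisher informations are finite, \eqn{delta} gives
\begin{equation}
0\leq\limsup\delta_N(A,B)\leq\alpha^2\Phi(X_1)+\beta^2\Phi(X_2)-\Phi(X_1\boxtimes X_2).
\label{stamdef}
\end{equation}
The choice $\alpha=\Phi(X_2)/(\Phi(X_1)+\Phi(X_2))$ gives \eqn{stam}. If only one is finite, say $\Phi(X_1)$, use $\Phi_N(A+B)\leq\Phi_N(A)$. If neither is finite, there is nothing to prove.
\end{proof}

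\begin{proof}[Proof of \eqn{chain}]
For the first inequality, apply (E4) and Lemma~\ref{lem:ent}(a) to a model with $\Phi_N(A)\to\Phi(X)$.

For the second, take a model with $\cN_N(A)\to\cN(X)$. Subadditivity of entropy and the Gaussian bound for each entry give
\[
\log\cN_N(A)\leq\frac1{N^2}\sum_{j\neq k}\log\bigl(N\E|A_{jk}|^2\bigr)+o(1).
\]
With $m=\int x\,d\mu_X$, we also have
\begin{equation}
\frac1{N^2}\sum_{j\neq k}N\E|A_{jk}|^2\leq\E\tr(A-m)^2\to\Var(\log X).
\label{varsum}
\end{equation}
The positive parts of the logarithms are therefore uniformly integrable. Lemma~\ref{lem:diag}(b) and Fatou's lemma give the second inequality. The third is Jensen's inequality. The fourth follows from \eqn{varsum} and Fatou's lemma.
\end{proof}

The central limit has $D_{Y_t}=t$. Lemma~\ref{lem:fisher}, applied to the model $\Gamma_t$, gives $1/\Phi(Y_t)\geq t$. The first four quantities in \eqn{chain} thus all equal $t$. In particular, free log-normal factors give equality in \eqn{epi} and \eqn{stam}.

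For the converse, equality in the limit says only that the normalized deficit of the matrix inequality tends to zero. The classical equality theorem does not apply to this situation. The next lemma uses the commutation relation in \eqn{W} instead.

\begin{lemma}
\label{lem:rigid}
Let $A$ and $B$ be independent models of $X_1$ and $X_2$ with $\Phi_N(A)$ and $\Phi_N(B)$ bounded. Fix $\alpha,\beta>0$ with $\alpha+\beta=1$. If $\delta_N(A,B)\to0$ along a subsequence, then $\lambda_{X_1}$ and $\lambda_{X_2}$ are affine.
\end{lemma}

\begin{proof}
Put $\Theta=\alpha\zeta_A+\beta\zeta_B-\zeta_{A+B}$. The matrices $A$, $B$ and $A+B$ are all tilted. By \eqn{W}, $\Theta=\alpha W_A+\beta W_B-W_{A+B}$ and
\begin{equation}
[\Theta,A+B]=\alpha(W_AB-BW_A)+\beta(W_BA-AW_B).
\label{comm}
\end{equation}

Choose compact intervals $L,L',L''\subset(0,1)$ with $L$ disjoint from $L'\cup L''$. Let $P$, $P'$ and $P''$ be the coordinate projections onto the indices in $NL$, $NL'$ and $NL''$. Let $g$ be truncation at $\pm R$. We test \eqn{comm} against
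\[
M=P'g(A)Pg(B)P''.
\]
Since $\|M\|\leq R^2$,
\begin{equation}
\bigl|\E\tr([\Theta,A+B]M)\bigr|\leq2R^2\,\delta_N(A,B)^{1/2}\bigl(\E\tr(A+B)^2\bigr)^{1/2}\to0
\label{small}
\end{equation}
along the subsequence.

In the following sums, $i\in NL'$, $j\in NL$ and $k\in NL''$, while $l$ is unrestricted. By independence,
\[
\E\tr(W_ABM)=\frac1N\sum_{i,j,k,l}\E\bigl[(W_A)_{kl}\,g(A)_{ij}\bigr]\,\E\bigl[B_{li}\,g(B)_{jk}\bigr].
\]
Conjugate $B$ by the unitary that multiplies the $j$th coordinate by a phase $\omega$. Because $j\notin\{i,k\}$, this multiplies $B_{li}g(B)_{jk}$ by $\omega$ or $\omega^2$. The distribution of $B$ is unchanged, so the last expectation vanishes. In the same way, $\E\tr(AW_BM)=0$.

For distinct indices $r$ and $s$, define
\[
e^A_{rs}=N\E\bigl[(\zeta_A)_{rs}\,g(A)_{sr}\bigr],\qquad
d^A_{rs}=N\E\bigl[A_{rs}\,g(A)_{sr}\bigr],
\]
and similarly for $B$. Note that $W_A$ and $\zeta_A$ agree off the diagonal. In the two remaining terms of \eqn{comm}, phase invariance forces the unrestricted index to equal $j$. Hence
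\begin{equation}
\E\tr([\Theta,A+B]M)=\frac1{N^3}\sum_{i,j,k}\bigl(\beta\,d^A_{ji}\,e^B_{kj}-\alpha\,e^A_{ji}\,d^B_{kj}\bigr).
\label{triple}
\end{equation}

We now remove the truncation. Integration by parts gives $N\E[(\zeta_A)_{rs}A_{sr}]=1$. It also gives $|e^A_{rs}|\leq1$, because $A\mapsto g(A)$ is $1$-Lipschitz in the Hilbert--Schmidt norm. By the Cauchy--Schwarz inequality,
\[
\frac1{N^2}\sum_{r\neq s}\Bigl(|e^A_{rs}-1|+\bigl|d^A_{rs}-N\E|A_{rs}|^2\bigr|\Bigr)
\leq C\bigl(\E\tr(|A|-R)_+^2\bigr)^{1/2},
\]
where $C$ does not depend on $N$ or $R$. The same bounds hold for $B$.

By Lemma~\ref{lem:diag}(b), $N\E|A_{ji}|^2$ and $N\E|B_{kj}|^2$ are uniformly bounded over the indices in \eqn{triple}. If $d^\infty$ denotes either of them, then $ed-d^\infty=e(d-d^\infty)+(e-1)d^\infty$. Each product $ed$ in \eqn{triple} may therefore be replaced by $d^\infty$. By \eqn{UI}, the total error vanishes when $N\to\infty$ and then $R\to\infty$. With \eqn{small} and Lemma~\ref{lem:diag}(b), this gives
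\[
\int_Ldu\int_{L'}dv\int_{L''}dw\,\bigl(\beta D_{X_1}(u,v)-\alpha D_{X_2}(u,w)\bigr)=0.
\]
The intervals are arbitrary, so $\beta D_{X_1}(u,v)=\alpha D_{X_2}(u,w)$ whenever $v,w\neq u$. For fixed $u$, both divided differences are then constant in their second argument. Both functions $\lambda$ are therefore affine.
\end{proof}

If $\lambda_X$ is affine, then $S_X(z)=c\,e^{-t(z+1/2)}$ with $c>0$ and $t\geq0$. Thus $X$ is constant or free log-normal. A constant has $\cN=1/\Phi=0$.

\begin{proof}[Proof of Theorem~\ref{the1}(c)]
Sufficiency was shown above. If equality holds in \eqn{stam}, then \eqn{stamdef} gives $\delta_N(A,B)\to0$, and Lemma~\ref{lem:rigid} applies.

Suppose that equality holds in \eqn{epi}. Take the models of Lemma~\ref{lem:ent}(b), and put
\[
\alpha=\frac{\cN(X_1)}{\cN(X_1)+\cN(X_2)},\qquad\beta=1-\alpha,\qquad
A_t=A+\Gamma_{\alpha t},\qquad B_t=B+\Gamma'_{\beta t}.
\]
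By (E1) and the concavity of the logarithm,
\[
\gamma_N(t)=\log\cN_N(A_t+B_t)-\alpha\log\frac{\cN_N(A_t)}\alpha-\beta\log\frac{\cN_N(B_t)}\beta
\]
is nonnegative. The assumed equality and Lemma~\ref{lem:ent}(a) give $\gamma_N(0)\to0$. By (E3) and \eqn{delta}, $\gamma_N'(t)=-\delta_N(A_t,B_t)$. Consequently,
\[
\int_1^2\delta_N(A_t,B_t)\,dt\leq\gamma_N(0)\to0.
\]
There are thus a fixed $t\in[1,2]$ and a subsequence along which $\delta_N(A_t,B_t)\to0$. The Fisher informations of $A_t$ and $B_t$ are bounded by (E3). By Lemma~\ref{lem:rigid}, the functions $\lambda_{X_1}(u)+\alpha t(\frac12-u)$ and $\lambda_{X_2}(u)+\beta t(\frac12-u)$ are affine. Hence $X_1$ and $X_2$ are free log-normal.
\end{proof}

\begin{proof}[Proof of the equality statement in Theorem~\ref{the2}]
It suffices to consider two adjacent quantities that are equal and positive.

Suppose that $\cN(X)\Phi(X)=1$, and take a model with $\Phi_N(A)\to\Phi(X)$. By (E2) and (E3),
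\[
\cN_N(A+\Gamma_1)\leq\cN_N(A)\bigl(1+\Phi_N(A)\bigr).
\]
Lemma~\ref{lem:ent}(a) and (c) give $\cN(X\boxtimes Y_1)\leq\cN(X)+1$, so Theorem~\ref{the1}(c) applies.

Suppose that the second inequality is an equality. Since $D_{X\boxtimes X}=2D_X$, \eqn{chain} gives $\cN(X\boxtimes X)\leq2\cN(X)$, and Theorem~\ref{the1}(c) applies again. Finally, equality in Jensen's inequality makes $D_X$ constant.
\end{proof}

\section{Products of Many Free Random Variables}
\label{sec:many}

\begin{proof}[Proof of Theorem~\ref{the3}(a) and (c)]
Part (c) follows from (E3) and Lemma~\ref{lem:ent}(c).

For (a), take independent models of the $X_i$ and add an independent $\Gamma_\epsilon$ to each. Lemma~\ref{lem:ent}(c) applies to every partial sum. By (E1) and \eqn{epi},
\[
\cN(X_1\boxtimes\cdots\boxtimes X_n\boxtimes Y_{n\epsilon})
\geq\sum_sw_s\,\cN(X_s\boxtimes Y_{|s|\epsilon})\geq\sum_sw_s\,\cN(X_s).
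\]
For any admissible $X$, the Hoffman--Wielandt inequality for $A$ and $A+\Gamma_\epsilon$ shows that $\mu_{X\boxtimes Y_\epsilon}\to\mu_X$ in $W_2$ as $\epsilon\to0$. Upper semicontinuity of $\cN$ completes the proof.
\end{proof}

Part (a) already gives monotonicity at integer powers. For real powers we use submatrices, as in the additive case \cite{st}. The tilt is not invariant under permutations, so the retained indices must be spread evenly through the matrix.

\begin{proof}[Proof of Theorem~\ref{the3}(b)]
Since $(X^{\boxtimes s})^{\boxtimes t}=X^{\boxtimes st}$, it suffices to show, for $t>1$, that $X^{\boxtimes t}$ is admissible and $\cN(X^{\boxtimes t})\geq t\cN(X)$.

Let $A$ be the model of Lemma~\ref{lem:ent}(b) plus $\Gamma_{1/N}$. This is still a model of $X$ with $\cN_N(A)\to\cN(X)$, and it satisfies $h(\diag A)\geq-CN\log N$. Take $N=\lceil tn\rceil$ with $n\to\infty$. Let $\Omega=\{i_1<\dots<i_n\}$ be a uniformly chosen subset of $\{1,\dots,N\}$, independent of $A$. Put $B=tA_\Omega$, where $A_\Omega$ is the principal submatrix. Let $b$ be the spectrum of $B$, and note that $\E\tr B^2$ is bounded.

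Let $\rho'$ be the vector $\rho$ in dimension $n$, and put $\sigma_j=\rho_{i_j}/t$. Integrating out the other entries of $A$ shows that, given $\Omega$, the density of $B$ is $e^{\Tr\sigma B}$ times a unitarily invariant function. Define
\[
\epsilon_n=\frac1{n^2}\,\max_j|\sigma_j-\rho'_j|\,\sum_j|b_j|.
\]
The quantity $n^{-1}\max_j|i_j-tj|$ is bounded and tends to zero in probability, so $\E\epsilon_n\to0$. Also $|\Tr(\sigma-\rho')B|\leq n^2\epsilon_n$. The conditional distribution $\widetilde Q$ of $B$ given $(\Omega,b)$ therefore satisfies
\begin{equation}
\bigl|\log(d\widetilde Q/dQ_b)\bigr|\leq2n^2\epsilon_n.
\label{ratio}
\end{equation}

\emph{Step 1: the spectrum of $B$.} For $0<u<v<1$,
\begin{equation}
\frac1n\sum_{un<j\leq vn}B_{jj}=\frac tN\sum_{uN<i\leq vN}A_{ii}+o(1)\to t\int_u^v\lambda_X
\label{sample}
\end{equation}
in probability. To see this, replace the indices $i_j$ on the left by those in $\Omega\cap(uN,vN]$. Only $o(n)$ terms change, and their contribution vanishes by the Cauchy--Schwarz inequality. Given $A$, the resulting sample average has variance $O(n^{-1}\tr A^2)$. The limit then follows from Lemma~\ref{lem:diag}(a).

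The second moment bound makes the random measures $\hat\mu_B$ tight in $W_1$. Let the random measure $\nu$ be a subsequential limit in distribution. It has a finite second moment almost surely. By Skorokhod representation, we may assume that $(\hat\mu_B,\epsilon_n)\to(\nu,0)$ almost surely. Let $\lambda$ be the Lyapunov function of a variable whose logarithm has distribution $\nu$.

The bound $e^{-cn^2}$ in Lemma~\ref{lem:diag}(a) dominates the density ratio in \eqn{ratio}. The left side of \eqn{sample} therefore also tends to $\int_u^v\lambda$. Using rational $u$ and $v$, we get $\lambda=t\lambda_X$ almost surely. Hence $X^{\boxtimes t}$ is admissible, and $\hat\mu_B\to\mu_{X^{\boxtimes t}}$ in probability.

\emph{Step 2: an upper bound for the entropy.} Formula \eqn{hA} holds for $h(B\mid\Omega)$, with $h(b\mid\Omega)\leq Cn$ as its first term and with $\sigma$ and $I(b,\sigma)$ in place of $\rho$ and $J$. Replacing $\sigma$ by $\rho'$ inside the expectation changes it by at most $2n^2\E\epsilon_n$.

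We must also compare the means of $T=\Tr\rho'B$ under $\widetilde Q$ and $Q_b$. Let $\bar T$ be its mean under $Q_b$, which is given by \eqn{mean}. The second derivative of $\log(\sinh(x/2)/(x/2))$ is at most $x^{-2}$. For $0<s\leq1/2$, Taylor's formula gives
\[
\log\E_{Q_b}e^{-s(T-\bar T)}=\log J((1-s)b)-\log J(b)+s\bar T\leq s^2n^2.
\]
By Jensen's inequality and \eqn{ratio},
\[
\E_{\widetilde Q}T\geq\bar T-n^2(s+2\epsilon_n/s).
\]
Let $n\to\infty$ and then $s\to0$. The computation of \eqn{logN}, together with \eqn{usc} and Step 1, yields
\begin{equation}
\limsup_n\left(\frac2{n^2}h(B\mid\Omega)+\log\frac n{2\pi e}\right)\leq\log\cN(X^{\boxtimes t}).
\label{upper}
\end{equation}

\emph{Step 3: a lower bound for the entropy.} We may assume $\cN(X)>0$, so that $h(A)=O(N^2\log N)$. A diagonal entry is retained with probability $p_1=n/N$, and an off-diagonal entry with probability $p_2=n(n-1)/(N(N-1))$. As in the proof of the Han--Shearer inequality, expand the entropies by the chain rule, listing the diagonal entries first. Removing conditions can only increase each term, so
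\[
h(A_\Omega\mid\Omega)\geq p_1h(\diag A)+p_2\bigl(h(A)-h(\diag A)\bigr)\geq\frac{n^2}{N^2}h(A)-o(n^2).
\]
Since $h(B\mid\Omega)=n^2\log t+h(A_\Omega\mid\Omega)$, the expression in \eqn{upper} is at least
\[
2\log t+\log\frac nN+\log\cN_N(A)-o(1).
\]
This tends to $\log(t\cN(X))$.
\end{proof}

\section{Properties of the Central Limit}
\label{sec:prop}

\begin{proof}[Proof of Corollary~\ref{cor1}]
By \eqn{Kprime}, $K(cx)\geq K(x)+2\log c$ for $0<c\leq1$. Hence \eqn{epi} gives
\[
\cN(Z_n)\geq n\cN(X^{1/\sqrt n})\geq\cN(X).
\]
The fourth quantity in \eqn{chain} is additive and is at most $\xi^2/n$ for each factor. Thus $\cN(Z_n)\leq\xi^2$.

If $\Phi(X)<\infty$, then \eqn{Phi} gives $\Phi(X^{1/\sqrt n})\leq Cn$, and \eqn{stam} gives $\Phi(Z_n)\leq C$. By the first assertion of Lemma~\ref{lem:fisher}, the densities of $\log Z_n$ are bounded in $L^3$, and hence in $L^2$. The difference of two independent samples from $\mu_{Z_n}$ therefore has a uniformly bounded density. This makes the negative part of $K$ uniformly integrable. Since $Z_n\to Y_{\xi^2}$ in distribution \cite{bw,ho}, Fatou's lemma gives $\liminf\cN(Z_n)\geq\xi^2$.
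\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor2}]
The modified entropy power of $Y_t$ is
\[
t\exp\iint f(x-y)\,d\mu_{Y_t}(x)\,d\mu_{Y_t}(y).
\]
It is positive and additive in $t$, hence linear. By \eqn{ho}, the support of $\mu_{Y_t}$ shrinks to zero with $t$, so the double integral equals $f(0)$ for every $t$. If $f$ were not constant, $f-f(0)$ would have a strict constant sign in a punctured neighborhood of zero. This is a contradiction for small $t$.
\end{proof}

The two terms of \eqn{ho} are visible in the kernel:
\[
K(x)=2\log|x|+\tfrac12+O(x^2)\quad(x\to0),\qquad
K(x)=\log|x|+\tfrac32+o(1)\quad(|x|\to\infty).
\]
The first form is the kernel of Voiculescu's entropy power, which assigns the value $t$ to a semicircle distribution of variance $t$. The second form assigns the value $t$ to a uniform distribution on an interval of length $t$. Theorem~\ref{the2} shows that the full kernel gives exactly $t$ throughout the transition between these two shapes.

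\section{Conclusion}
\label{sec:con}

Products of positive free random variables with finite logarithmic variance satisfy an entropy power inequality and a Stam inequality. When both summands are nonzero, the free log-normal distributions are the only equality cases. The entropy power per factor is nondecreasing along the real convolution powers of a fixed variable.

In the sequence $Z_n$ of Corollary~\ref{cor1}, the factor itself changes with $n$. Theorem~\ref{the3} therefore does not decide whether $\cN(Z_n)$ increases at every step, and that question is left open.

\begin{thebibliography}{99}
\small
\bibitem{ahn} A. Ahn, Extremal singular values of random matrix products and Brownian motion on $GL(N,\mathbb C)$, arXiv:2201.11809.
\bibitem{agz} G. W. Anderson, A. Guionnet, and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge Univ. Press, 2010.
\bibitem{abbn} S. Artstein, K. Ball, F. Barthe, and A. Naor, Solution of Shannon's problem on the monotonicity of entropy, \emph{J. Amer. Math. Soc.} 17 (2004).
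\bibitem{av} M. Auer and M. Voit, An explicit formula for free multiplicative Brownian motions via spherical functions, preprint, 2024.
\bibitem{bgt} M. Banna, N. Gilliers, and P.-L. Tseng, Rates of convergence in the free multiplicative central limit theorem, arXiv:2505.18348.
\bibitem{bb} S. T. Belinschi and H. Bercovici, Partially defined semigroups relative to multiplicative free convolution, \emph{Int. Math. Res. Not.} (2005).
\bibitem{bv92} H. Bercovici and D. Voiculescu, L\'evy--Hin\v cin type theorems for multiplicative and additive free convolution, \emph{Pacific J. Math.} 153 (1992).
\bibitem{bv93} H. Bercovici and D. Voiculescu, Free convolution of measures with unbounded support, \emph{Indiana Univ. Math. J.} 42 (1993).
\bibitem{bw} H. Bercovici and J.-C. Wang, Limit theorems for free multiplicative convolutions, \emph{Trans. Amer. Math. Soc.} 360 (2008).
\bibitem{cs} E. A. Carlen and A. Soffer, Entropy production by block variable summation and central limit theorems, \emph{Comm. Math. Phys.} 140 (1991).
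\bibitem{cw} T. Claeys and D. Wang, Random matrices with equispaced external source, \emph{Comm. Math. Phys.} 328 (2014).
\bibitem{costa} M. H. M. Costa, A new entropy power inequality, \emph{IEEE Trans. Inform. Theory} 31 (1985).
\bibitem{dct} A. Dembo, T. M. Cover, and J. A. Thomas, Information theoretic inequalities, \emph{IEEE Trans. Inform. Theory} 37 (1991).
\bibitem{gss} J. Garza-Vargas, N. Srivastava, and Z. Stier, Finite free information inequalities, arXiv:2602.15822.
\bibitem{hm} U. Haagerup and S. M\"oller, The law of large numbers for the free multiplicative convolution, arXiv:1211.4457.
\bibitem{helgason} S. Helgason, \emph{Groups and Geometric Analysis}, Academic Press, 1984.
\bibitem{ho} K.-P. Ho, Central limit for the product of free random variables, arXiv:1101.5220.
\bibitem{jo} L. Jones and N. O'Connell, Weyl chambers, symmetric spaces and number variance saturation, \emph{ALEA} 2 (2006).
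\bibitem{kargin} V. Kargin, Lyapunov exponents of free operators, \emph{J. Funct. Anal.} 255 (2008).
\bibitem{kl} A. A. Klyachko, Random walks on symmetric spaces and inequalities for matrix spectra, \emph{Linear Algebra Appl.} 319 (2000).
\bibitem{mb} M. Madiman and A. Barron, Generalized entropy power inequalities and monotonicity properties of information, \emph{IEEE Trans. Inform. Theory} 53 (2007).
\bibitem{mg} M. Madiman and F. Ghassemi, Combinatorial entropy power inequalities: a preliminary study of the Stam region, \emph{IEEE Trans. Inform. Theory} 65 (2019).
\bibitem{ms} J. A. Mingo and R. Speicher, \emph{Free Probability and Random Matrices}, Springer, 2017.
\bibitem{s07} D. Shlyakhtenko, A free analogue of Shannon's problem on monotonicity of entropy, \emph{Adv. Math.} 208 (2007).
\bibitem{ss} D. Shlyakhtenko and H. Schultz, Shannon's monotonicity problem for free and classical entropy, \emph{Proc. Natl. Acad. Sci. USA} 104 (2007).
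\bibitem{st} D. Shlyakhtenko and T. Tao, Fractional free convolution powers (with an appendix by D. Jekel), \emph{Indiana Univ. Math. J.} 71 (2022).
\bibitem{sv} S. J. Szarek and D. Voiculescu, Volumes of restricted Minkowski sums and the free analogue of the entropy power inequality, \emph{Comm. Math. Phys.} 178 (1996).
\bibitem{v93} D. Voiculescu, The analogues of entropy and of Fisher's information measure in free probability theory, I, \emph{Comm. Math. Phys.} 155 (1993).
\bibitem{v98} D. Voiculescu, The analogues of entropy and of Fisher's information measure in free probability theory, V, \emph{Invent. Math.} 132 (1998).
\end{thebibliography}

\end{document}
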